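\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\bX}{\widehat X}
\newcommand{\eps}{\varepsilon}

\newtheorem{teo}{Theorem}[section]
\newtheorem{cor}[teo]{Corollary}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{prop}[teo]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[teo]{Definition}
\newtheorem{example}[teo]{Example}
\newtheorem{remarks}[teo]{Remarks}

\title{Optimal stopping for Markov processes with two-sided jumps\\ under a Wasserstein condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let a real Markov process, which may jump in both directions, be stopped with discount rate $\alpha>0$. Fix $p\in[1,\infty]$ and suppose that in time $t$ the process expands the $p$-Wasserstein distance by a factor of at most $e^{\alpha t/p}$. We prove that the stopping region is a half-line for every continuous non-decreasing reward $g$ such that $g^{1/p}$ (or $\log g$, if $p=\infty$) is concave where $g>0$. Among bounded non-decreasing rewards this class is maximal. If the process is also stochastically monotone, the reward need not be monotone, and the stopping region is an interval. For processes given by a continuous monotone flow, and non-decreasing rewards of this class that agree with a Green potential under an integrability condition, we express the threshold and the value function through the infimum of the flow composed backwards in time. As an application we solve the perpetual call problem for an Ornstein--Uhlenbeck process driven by an arbitrary L\'evy process with finite mean.
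\end{abstract}

\section{Introduction}

Deciding when to act on a randomly evolving quantity is one of the basic problems of stochastic control. In the version studied here the data are a real Markov process $X$, a reward $g\geq0$ and a discount rate $\alpha>0$. One looks for the value function
\begin{equation}\label{eq:osp}
V(x)=\sup_\tau\E_x\,e^{-\alpha\tau}g(X_\tau)
\end{equation}
and for a stopping time that attains it, nothing being collected on $\{\tau=\infty\}$. The general theory, presented in \cite{Sh} and \cite{PS}, says that one should stop on entering $\{V=g\}$. To solve a given problem one must find the shape of this set and then locate its boundary.

For L\'evy processes both tasks are well understood when the reward is increasing. After the work of \cite{DLT} on random walks, \cite{Mo}, \cite{NS} and \cite{Su} expressed optimal thresholds through the Wiener--Hopf factors, with no restriction on the direction of the jumps. \cite{LY} then proved that a threshold solution exists for every increasing log-concave reward. These arguments rely on invariance under translations.

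Much less is available without that invariance. \cite{MS} and \cite{CST} give verification theorems for Hunt processes, whose sign or monotonicity hypotheses have to be checked in each problem. \cite{CIN} prove that thresholds are optimal for autoregressive and L\'evy-driven Ornstein--Uhlenbeck models with particular rewards, such as powers. As \citet[Section 3.1]{CST} point out, this leaves open how to find the threshold in general. Structural results are known when the threshold is reached without overshoot; see \cite{Al} for diffusions and \cite{AMR} for jump diffusions with negative jumps. \cite{KS1,KS2} characterize the boundary through a reflected process, for monotone chains and for diffusions, assuming that $(\alpha-A)g$ is monotone, where $A$ is the generator.

Our starting point is the paper of \cite{CM}, which treats processes whose jumps are all positive. There the threshold solves
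\begin{equation}\label{eq:CM}
\int_{-\infty}^{x^*}f(y)\,G_\alpha(x^*,dy)=0,\qquad f=(\alpha-A)g,
\end{equation}
where $G_\alpha$ is the Green kernel, provided that $f\ge0$ above $x^*$ and that the resulting candidate dominates $g$. In their Ornstein--Uhlenbeck example the domination is checked numerically. The proof uses that the process leaves the stopping region continuously, so it does not allow negative jumps.

We ask what can replace translation invariance when the process jumps both ways. The answer is a bound on the speed at which two copies of the process separate. Suppose that the $p$-Wasserstein distance grows at most like $e^{\alpha t/p}$. Then every continuous non-decreasing reward with $g^{1/p}$ concave on $\{g>0\}$ has a half-line as its stopping region (Theorem \ref{teo:main}). No differentiability of $g$ is needed, and the process need not be monotone. If it is stochastically monotone, rewards that are not monotone are covered too, and the stopping region is an interval. For stochastic differential equations with jumps, the hypothesis follows from one inequality on the coefficients (Corollary \ref{cor:sde}). The case $p=\infty$ concerns log-concave rewards and contains all L\'evy processes and all mean-reverting L\'evy-driven Ornstein--Uhlenbeck processes. Theorem \ref{teo:sharp} shows in what sense both hypotheses are sharp.

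When, in addition, the process comes from a continuous monotone flow and the non-decreasing reward agrees with the Green potential of a suitably integrable $f$, we locate the threshold (Theorem \ref{teo:formula}). It is the point where
\[
x\mapsto\E f\Big(\inf_{s\le T}\bX_s(x)\Big)
\]
becomes non-negative. Here $T$ is an exponential time and $\bX$ is the flow with its increments composed in reverse order. This takes the place of \eqref{eq:CM}, and no sign or domination condition is left to verify.

The argument has three steps. The first is to replace stopping by restarting: the process is sent back repeatedly to its initial point, and the differences in reward are accumulated. This is the restart interpretation of the Gittins index, due to \cite{KV}. We allow restarts only from above the initial point, because concavity of the reward gives a useful comparison only there.

The second step is the main new ingredient. We run two restarted processes with the same noise and bound the difference of their normalized gains, step by step, by the decrease that restarting causes in the $p$-th power of their distance. The Wasserstein condition makes these bounds telescope.

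The third step identifies the threshold and combines known ideas. Expected suprema are excessive \citep{FK,CST}; see also \cite{BE}. After its maximum a Markov process behaves like a reflected one \citep{Mi,FLB}. Finally, a reflected monotone recursion is the extremum of a reversed one, as in \cite{Lo}.

Section \ref{s:main} contains the definitions and statements, and Section \ref{s:proofs} the proofs. Section \ref{s:appl} treats Ornstein--Uhlenbeck processes with two-sided jumps.

\section{Preliminaries and main results}\label{s:main}

Throughout, $X$ is a time-homogeneous standard Markov process (c\`adl\`ag, strong Markov and quasi-left-continuous) with infinite lifetime, on a closed interval $\I\subset\R$. Its transition kernels are $P_t$, and its Green kernel is
\[
G_\alpha(x,dy)=\int_0^\infty e^{-\alpha t}P_t(x,dy)\,dt .
\]
The process is \emph{stochastically monotone} if $P_t(x,(y,\infty))$ is non-decreasing in $x$ for all $t$ and $y$. We write $T$ for an independent exponential time of parameter $\alpha$, and $M=\sup_{t\le T}X_t$.

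A \emph{reward} is a continuous function $g\colon\I\to[0,\infty)$ that is not identically zero. The \emph{stopping region} is
\[
S=\{x\in\I\colon V(x)=g(x)>0\}.
\]
The problem is \emph{right-sided} if $x\in S$ implies $y\in S$ for every $y\in\I$ with $y>x$. In that case the threshold is $x^*=\inf S\in[-\infty,\infty]$. Empty half-lines and intervals are allowed.

We use the following standard fact (see \citealp[Chapter 3]{Sh}; \citealp[Section 2]{PS}). If $V$ is lower semicontinuous and, for all $x$,
\begin{equation}\label{eq:int}
\E_x\sup_{t\ge0}e^{-\alpha t}g(X_t)<\infty,\qquad e^{-\alpha t}g(X_t)\to0\quad\P_x\text{-a.s.},
\end{equation}
then the first entrance time of $\{V=g\}$, possibly infinite, is optimal.

For $p\in[1,\infty]$, the Wasserstein distance $\mathcal W_p$ between two laws is the infimum of $\|\xi-\xi'\|_p$ over all their couplings $(\xi,\xi')$. On the line it is attained by evaluating both quantile functions at the same uniform variable. The laws themselves need not have moments. We set $1/\infty=0$.

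\begin{defn}
Let $p\in[1,\infty]$. The process satisfies condition $(W_p)$ if
\[
\mathcal W_p\big(P_t(x,\cdot),P_t(y,\cdot)\big)\le e^{\alpha t/p}\,|x-y|\qquad(x,y\in\I,\ t\ge0).
\]
A reward belongs to $\C_p$ if $\{g>0\}$ is an interval on which $g^{1/p}$ is concave. For $p=\infty$ we require instead that $\log g$ be concave there.
\end{defn}

Condition $(W_p)$ is a lower bound on coarse Ricci curvature, in the sense of \cite{Ol} when $p=1$. It allows expansion when $p<\infty$. Typical rewards are $(x-K)^+$ and $(K-e^{-x})^+$ in $\C_1$, the power $(x^+)^p$ in $\C_p$, and $(e^x-K)^+$ with $K\ge0$ in $\C_\infty$. Each class is stable under $g\mapsto g\wedge C$.

\begin{defn}\label{def:flow}
A \emph{continuous monotone flow} for $X$ is a family $\{F_{s,t}\colon-\infty<s\le t<\infty\}$ of random continuous non-decreasing maps of $\I$, with $F_{s,s}$ the identity, such that:
\begin{itemize}
\item[\rm(i)] $F_{s,u}=F_{t,u}\circ F_{s,t}$ a.s.\ for $s\le t\le u$. Maps over non-overlapping intervals are independent, the law of $F_{s,t}$ depends only on $t-s$, and $F_{0,t}(x)$ has law $P_t(x,\cdot)$.
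\item[\rm(ii)] Almost surely, the \emph{backward process} $\bX_s(x)=F_{-s,0}(x)$ is left-continuous and locally bounded in $s$, and is continuous in $x$ uniformly for $s$ in bounded sets.
\end{itemize}
With $T'$ a further independent exponential time of parameter $\alpha$, we put
\[
I(x)=\inf_{0\le s\le T'}\bX_s(x).
\]
\end{defn}

For example, the equation $dX_t=\mu(X_t)dt+dL_t$, with $\mu$ Lipschitz and $L$ any L\'evy process, is solved path by path and defines such a flow. The processes $\bX(x)$ and $X$ have the same one-dimensional distributions, but in general different laws.

\subsection{Main results}

The first result determines the shape of the stopping region.

\begin{teo}\label{teo:main}
Let $p\in[1,\infty]$. Assume that $X$ satisfies $(W_p)$ and that $g\in\C_p$.
\begin{itemize}
\item[\rm(i)] If $g$ is non-decreasing, the problem \eqref{eq:osp} is right-sided. A point $x$ with $g(x)>0$ belongs to $S$ if and only if
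\begin{equation}\label{eq:test}
\E_x\,e^{-\alpha\tau_h}g(X_{\tau_h})\le g(x)\qquad\text{for all }h=2^{-j},\ j\ge0,
\end{equation}
where $\tau_h$ is the first multiple of $h$ at which $X$ exceeds $x$.
\item[\rm(ii)] If $X$ is stochastically monotone, then $S$ is an interval, whether or not $g$ is monotone.
\end{itemize}
In both cases, if \eqref{eq:int} holds, the first entrance time of the closure of $S$ is optimal.
\end{teo}

The hypothesis can be read from the coefficients of an equation. Let
\begin{equation}\label{eq:sde}
dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dB_t+\int c(X_{t-},z)\,\widetilde N(dt,dz)+dL_t .
\end{equation}
Here $B$ is a Brownian motion, $\widetilde N$ is a compensated Poisson measure with intensity $dt\,\nu(dz)$, and $L$ is any L\'evy process, the three being independent. The functions $\mu,\sigma$ are Lipschitz, and $x\mapsto c(x,\cdot)$ is a Lipschitz map into $L^2(\nu)$. For $x\ne y$ write $\bar\mu=(\mu(x)-\mu(y))/(x-y)$, and define $\bar\sigma$ and $\bar c(z)$ in the same way.

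\begin{cor}\label{cor:sde}
Let $1\le p<\infty$ and let $X$ solve \eqref{eq:sde}. Suppose that, for all $x\neq y$,
\begin{equation}\label{eq:coef}
p\bar\mu+\frac{p(p-1)}2\,\bar\sigma^2+\int\big(|1+\bar c|^p-1-p\bar c\big)\,d\nu\le\alpha .
\end{equation}
Then the problem is right-sided for every non-decreasing $g\in\C_p$.
\end{cor}

If $p=1$ and $x+c(x,z)$ is non-decreasing in $x$, condition \eqref{eq:coef} says only that $\mu(x)-\alpha x$ is non-increasing.

The next result shows that the class of rewards is maximal, and that the condition on the process is necessary in two basic families. For $p=\infty$, a statement like (i) is due to \cite{HLY}.

\begin{teo}\label{teo:sharp}
Let $p\in[1,\infty]$.
\begin{itemize}
\item[\rm(i)] A bounded non-decreasing reward on $\R$ gives a right-sided problem for every process satisfying $(W_p)$ if and only if it belongs to $\C_p$.
\item[\rm(ii)] Let $X_t=xe^{L_t}$ on $[0,\infty)$, with $L$ a L\'evy process. The problem is right-sided for every non-decreasing $g\in\C_p$ if and only if $(W_p)$ holds.
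\item[\rm(iii)] Let $dX_t=\mu(X_t)dt+dL_t$, with $\mu$ Lipschitz. The problem is right-sided for every L\'evy process $L$ and every non-decreasing $g\in\C_p$ if and only if $\mu(x)-\alpha x/p$ is non-increasing.
\end{itemize}
\end{teo}

Finally we give the threshold and the value function. As in \cite{CM}, the reward has to agree with a potential only on a half-line.

\begin{teo}\label{teo:formula}
Assume that $X$ has a continuous monotone flow, and take the random function $I$ independent of $(X,T)$. Then, under every $\P_x$,
\begin{equation}\label{eq:WH}
(M,X_T)\overset{d}{=}\big(M,I(M)\big).
\end{equation}
Assume also that $X$ satisfies $(W_p)$, that $g\in\C_p$ is non-decreasing, and that there is a continuous function $f$ such that
\begin{itemize}
\item[\rm(i)] $\E\sup\{|f(y)|\colon I(x)\le y\le\bX_{T'}(x)\}<\infty$ for all $x$;
\item[\rm(ii)] $g(x)=\int f(y)\,G_\alpha(x,dy)$ whenever $g(x)>0$.
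\end{itemize}
Put $Q(x)=\alpha^{-1}\E f(I(x))$. Then $Q/g^{1-1/p}$ is non-decreasing on $\{g>0\}$, and
\begin{equation}\label{eq:solution}
S=\{g>0,\ Q\ge0\}\neq\emptyset,\qquad V(x)=\E_x\big[Q(M)^+;\,g(M)>0\big].
\end{equation}
The stopping time $\tau^*=\inf\{t\ge0\colon X_t\ge x^*\}$ is optimal.
\end{teo}

For a L\'evy process, \eqref{eq:WH} is the Wiener--Hopf factorization.

\section{Proofs}\label{s:proofs}

We first deduce the corollary from the main theorem.

\begin{proof}[Proof of Corollary \ref{cor:sde}]
Let $\Delta$ be the difference of two solutions of \eqref{eq:sde} driven by the same noise and started at $x\ne y$. The process $L$ cancels in $\Delta$. Apply It\^o's formula until $|\Delta|$ leaves $(1/n,n)$. The drift of $e^{-\alpha t}|\Delta_t|^p$ is this same quantity multiplied by the left side of \eqref{eq:coef} minus $\alpha$. So the stopped process is a non-negative supermartingale. By pathwise uniqueness, $\Delta$ stays at zero once it or its left limit vanishes. Fatou's lemma now gives $\E|\Delta_t|^p\le e^{\alpha t}|x-y|^p$. Thus $(W_p)$ holds and Theorem \ref{teo:main}(i) applies.
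\end{proof}

The main theorem is proved in discrete time. From now on $h$ ranges over the numbers $2^{-j}$, and $\beta=e^{-\alpha h}$. Let $V_{h,C}$ be the value function for the reward $g\wedge C$ when stopping is allowed only at multiples of $h$. It is the uniform limit of the iterates of $v\mapsto\max(g\wedge C,\beta P_hv)$, so it depends on the process only through $P_h$.

\begin{lem}\label{lem:approx}
We have $V_{h,C}\uparrow V$ as $h\downarrow0$ and $C\uparrow\infty$. Consequently, $V\le U$ for every Borel function $U\ge g$ with $e^{-\alpha t}P_tU\le U$ for all $t$. Under $(W_p)$, the function $V$ is lower semicontinuous.
\end{lem}

\begin{proof}
The functions $V_{h,C}$ increase and are bounded by $V$. Round a given stopping time up to the grid. Right-continuity of the paths and Fatou's lemma show that its expected reward is at most $\lim V_{h,C}$. The second claim follows because $V_{h,C}\le U$. Under $(W_p)$ the law $P_h(x,\cdot)$ is weakly continuous in $x$, so each $V_{h,C}$ is continuous.
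\end{proof}

Fix $h$ and assume $(W_p)$. Let $F_n(x)$ be the quantile function of $P_h(x,\cdot)$ evaluated at the $n$-th term of an i.i.d.\ uniform sequence. The chain $\xi_n=F_n(\xi_{n-1})$ has kernel $P_h$. For all $x,y$,
\begin{equation}\label{eq:contr}
\begin{aligned}
\beta\,\E|F_n(x)-F_n(y)|^p&\le|x-y|^p&&\text{if }p<\infty,\\
|F_n(x)-F_n(y)|&\le|x-y|\quad\text{a.s.}&&\text{if }p=\infty .
\end{aligned}
\end{equation}
If $X$ is stochastically monotone, the maps $F_n$ are non-decreasing.

A \emph{restarted chain with base $x$} is specified by decisions $\eps_n\in\{0,1\}$ that depend on $F_1,\dots,F_n$:
\[
Z_0=x,\qquad Y_n=F_n(Z_{n-1}),\qquad
Z_n=\begin{cases}x&\text{if }\eps_n=1,\\ Y_n&\text{if }\eps_n=0.\end{cases}
\]
For bounded $g$, its \emph{gain} is
\[
R=\E\sum_{n\ge1}\beta^n\eps_n\big(g(Y_n)-g(x)\big).
\]
Write $w=g^{1-1/p}$. The following comparison is the heart of the paper.

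\begin{lem}\label{lem:key}
Let $g\in\C_p$ be bounded, and let $x<x'$ satisfy $0<g(x)\le g(x')$. Consider two restarted chains with bases $x$ and $x'$, driven by the same maps, with primes marking the second. Suppose that at each time $n$ one of the following holds:
\begin{itemize}
\item[\rm(a)] neither chain restarts;
\item[\rm(b)] both restart, with $Y_n>x$ and $Y_n'>x'$;
\item[\rm(c)] only the second restarts, with $Y_n\le x$ and $Y'_n>x'$;
\item[\rm(d)] only the first restarts, with $Y_n>x$ and $Y'_n\le x'$.
\end{itemize}
Suppose also that either $g$ is non-decreasing, or the maps are non-decreasing and {\rm(d)} never occurs. Then
\begin{equation}\label{eq:key}
\frac{g(x)-R}{w(x)}\le\frac{g(x')-R'}{w(x')} .
\end{equation}
\end{lem}

\begin{proof}
Put $u=g^{1/p}$, or $u=\log g$ if $p=\infty$. Let $\delta=x'-x$ and $d=u(x')-u(x)\ge0$. Inspection of the four cases gives
\begin{equation}\label{eq:gap}
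|Z'_n-Z_n|\le\max\big(\delta,|Y'_n-Y_n|\big).
\end{equation}
Under the second alternative in the hypothesis, induction also gives $Z_n\le Z_n'$ and $Y_n\le Y'_n$.

Let $y\ge x$ and $y'\ge x'$, and suppose that $y\le y'$ or that $g$ is non-decreasing. Then
\begin{equation}\label{eq:chord}
u(y')\le u(y)+d\,|y'-y|/\delta .
\end{equation}
Indeed, if $y<y'$ and $g(y')>0$, concavity shows that the slope of the chord over $[y,y']$ is at most that over $[x,x']$. In the remaining cases $u(y')\le u(y)$.

Fix $n$, write $y,y',z,z'$ for $Y_n,Y'_n,Z_n,Z'_n$, and set
\[
D_n=\eps'_n\,\frac{g(y')-g(x')}{w(x')}-\eps_n\,\frac{g(y)-g(x)}{w(x)} .
\]

\emph{The case $p=\infty$.} By \eqref{eq:contr}, \eqref{eq:gap} and induction, $|y'-y|\le\delta$ a.s. Hence (c) does not occur. In case (b), inequality \eqref{eq:chord} gives $g(y')/g(x')\le g(y)/g(x)$. In case (d) we have $g(y)\ge g(x)$. So $D_n\le0$ in every case. Summing gives $R'/g(x')\le R/g(x)$, which is \eqref{eq:key}.

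\emph{The case $p<\infty$.} We claim that
\begin{equation}\label{eq:path}
D_n\le\frac{d}{\delta^p}\,\big(|y'-y|^p-|z'-z|^p\big).
\end{equation}
In case (a) both sides vanish. For the other cases put $a=u(x)>0$, so that $w(x)=a^{p-1}$ and $w(x')=(a+d)^{p-1}$.

In case (b) let $\theta=|y'-y|/\delta$. By \eqref{eq:chord}, and by convexity of $t^p$ with weights $a/(a+d)$ and $d/(a+d)$,
\[
\frac{g(y')}{w(x')}\le\frac{(u(y)+d\theta)^p}{(a+d)^{p-1}}\le\frac{u(y)^p}{a^{p-1}}+d\theta^p .
\]
Therefore $D_n\le d(\theta^p-1)$. This is \eqref{eq:path}, since $z'-z=\delta$.

In case (c), the same computation with $x$ in place of $y$ gives
\[
D_n\le\frac d{\delta^p}\big((y'-x)^p-(x'-x)^p\big)\le\frac d{\delta^p}\big((y'-y)^p-(x'-y)^p\big).
\]
The second inequality uses $y\le x$ and convexity. This is \eqref{eq:path}, since $z=y$ and $z'=x'$.

In case (d) the reward is non-decreasing, $z=x$, $z'=y'$, and
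\[
D_n=-\frac{u(y)^p-a^p}{a^{p-1}}\le-p\,\big(u(y)-a\big)\le0 .
\]
If $y'\le x$, the right side of \eqref{eq:path} is non-negative and we are done. Otherwise $v=y\wedge y'$ lies in $(x,x']$. Concavity gives $u(y)-a\ge u(v)-a\ge d(v-x)/\delta$, so $D_n\le-pd(v-x)/\delta$. On the other hand,
\[
(y'-x)^p-|y'-y|^p\le(y'-x)^p-(y'-v)^p\le p\,\delta^{p-1}(v-x).
\]
This proves \eqref{eq:path} in all cases.

Let $e_n=\beta^n\,\E|Z'_n-Z_n|^p/\delta^p$. Then $e_0=1$, and each $e_n$ is finite by \eqref{eq:contr} and \eqref{eq:gap}. Since $F_n$ is independent of $(Z_{n-1},Z'_{n-1})$, inequalities \eqref{eq:contr} and \eqref{eq:path} give $\beta^n\E D_n\le d(e_{n-1}-e_n)$. Summing over $n$,
\[
\frac{R'}{w(x')}-\frac R{w(x)}\le d=\frac{g(x')}{w(x')}-\frac{g(x)}{w(x)} .\qedhere
\]
\end{proof}

\begin{lem}\label{lem:up}
Let $g\in\C_p$ be bounded, with value function $V_h$ for the chain. Suppose that $g$ is non-decreasing or that $X$ is stochastically monotone. Let $x_0<y$, with $g$ non-decreasing on $\I\cap(-\infty,y]$. If $V_h(x_0)=g(x_0)>0$, then $V_h(y)=g(y)$.
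\end{lem}

\begin{proof}
Let $\T_x$ be the set of stopping times $\tau$ of the sequence $(F_n)$ such that the chain started at $x$ satisfies $\xi_\tau>x$ on $\{\tau<\infty\}$. Such times are at least $1$, and $\tau\equiv\infty$ is one of them. Define
\[
Q^*(x)=g(x)-\sup_{\tau\in\T_x}\frac{\E_x\,\beta^\tau\big(g(\xi_\tau)-g(x)\big)}{1-\E_x\beta^\tau}.
\]
Then $Q^*$ is finite, $Q^*\le g$, and for real $K$,
\begin{equation}\label{eq:index}
K\le Q^*(x)\iff\E_x\,\beta^\tau\big(g(\xi_\tau)-K\big)\le g(x)-K\ \text{ for all }\tau\in\T_x .
\end{equation}
By the renewal equation, the ratio in the definition of $Q^*$ is the gain of the restarted chain that applies the rule $\tau$ afresh after each restart.

Take $x<x'\le y$ with $g(x)>0$, and $\tau'\in\T_{x'}$. Let the chain with base $x'$ apply $\tau'$ repeatedly. Let the chain with base $x$ restart exactly when the other one restarts and $Y_n>x$. Only cases (a), (b) and (c) of Lemma \ref{lem:key} occur. The first restart time $\tau$ of the chain with base $x$ belongs to $\T_x$, and at that time the pair begins anew from $(x,x')$. So the gain of this chain is the ratio associated with $\tau$, and $Q^*(x)\le g(x)-R$. Apply Lemma \ref{lem:key} and optimize over $\tau'$ to obtain
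\begin{equation}\label{eq:mon}
Q^*(x)/w(x)\le Q^*(x')/w(x').
\end{equation}

Since $V_h(x_0)=g(x_0)$, \eqref{eq:index} gives $Q^*(x_0)\ge0$. Hence $K:=Q^*(y)\ge0$. Moreover,
\begin{equation}\label{eq:left}
Q^*(x)\le K\qquad\text{for all }x\le y .
\end{equation}
If $g(x)>0$ this follows from \eqref{eq:mon} and $w(x)\le w(y)$. If $g(x)=0$ it follows from $Q^*\le g$.

Let $\eta>0$ and consider the bounded payoff $g-K-\eta$, with value function $U$. Never stopping is allowed and pays zero. The first entrance time $\tau$ of $\{U=g-K-\eta\}$ is optimal. By \eqref{eq:index}, every point of this set satisfies $Q^*\ge K+\eta$. By \eqref{eq:left}, the set lies in $(y,\infty)$. Thus $\tau\in\T_y$ for the chain started at $y$, and \eqref{eq:index} gives
\[
U(y)\le\E_y\,\beta^\tau\big(g(\xi_\tau)-K\big)\le g(y)-K .
\]
Therefore $V_h(y)\le U(y)+K+\eta\le g(y)+\eta$. Let $\eta\downarrow0$.
\end{proof}

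To locate the threshold we use the \emph{reflected chain}
\[
Z^x_0=x,\qquad Z^x_n=F_n(Z^x_{n-1})\wedge x ,
\]
which restarts whenever it exceeds its base. Let $\rho=\inf\{n\ge1\colon\xi_n>\xi_0\}$ and put
\[
k(x)=1-\E_x\beta^\rho,\qquad Q_h(x)=\frac{g(x)-\E_x\,\beta^\rho g(\xi_\rho)}{k(x)} .
\]
Let $N$ be independent of the maps, with $\P(N\ge n)=\beta^n$, and let $M_h=\max_{n\le N}\xi_n$.

\begin{lem}\label{lem:ladder}
\begin{itemize}
\item[\rm(i)] For any Markov chain on $\I$, the conditional law of $\xi_N$ given $M_h=m$ is the law of $Z^m_N$. If $g$ is bounded, then $g(x)=\E_xQ_h(M_h)$.
\item[\rm(ii)] Under $(W_p)$, if $g\in\C_p$ is non-decreasing, then $Q_h/w$ is non-decreasing on $\{g>0\}$, with the value $-\infty$ allowed.
\end{itemize}
\end{lem}

\begin{proof}
(i) Let $0=\rho_0<\rho_1<\cdots$ be the strict ascending ladder times, and let $H_j=\xi_{\rho_j}$. Terms with $\rho_j=\infty$ are read as zero. For a bounded Borel function $\varphi$ put $\bar\varphi(m)=\E\varphi(m,Z^m_N)$. Renewal at the restarts of $Z^m$ gives
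\[
k(m)\,\bar\varphi(m)=(1-\beta)\,\E_m\sum_{n<\rho}\beta^n\varphi(m,\xi_n).
\]
Splitting the path of $\xi$ at its ladder times, we obtain
\begin{equation}\label{eq:split}
\E_x\varphi(M_h,\xi_N)=\sum_{j\ge0}\E_x\big[\beta^{\rho_j}k(H_j)\bar\varphi(H_j)\big].
\end{equation}
Applied to the function $(m,y)\mapsto\bar\varphi(m)$, the same identity shows that the right side equals $\E_x\bar\varphi(M_h)$. This proves the first claim. For $\varphi(m,y)=Q_h(m)$, the $j$-th term in \eqref{eq:split} is $\E_x[\beta^{\rho_j}g(H_j)-\beta^{\rho_{j+1}}g(H_{j+1})]$, so the series sums to $g(x)$.

(ii) For bounded $g$, the gain of $Z^x$ is $g(x)-Q_h(x)$. Two reflected chains are always in one of the cases (a)--(d), so Lemma \ref{lem:key} applies. For general $g$, apply this to $g\wedge C$ and use monotone convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo:main}]
Assume the hypothesis of (i) or of (ii). Let $x_0\in S$ and $y>x_0$, with $g$ non-decreasing to the left of $y$. For $C\ge g(y)$ we have $g(x_0)\le V_{h,C}(x_0)\le V(x_0)=g(x_0)$. Lemma \ref{lem:up} gives $V_{h,C}(y)=g(y)$, and Lemma \ref{lem:approx} gives $y\in S$. This proves right-sidedness in (i).

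For (ii), let $x_0<y<x_1$ with $x_0,x_1\in S$. The upper level sets of $g$ are intervals. So $g$ is non-decreasing to the left of $y$ or non-increasing to the right of $y$. In the first case we have just shown that $y\in S$. In the second, apply the same argument to $-X$, which is also stochastically monotone and satisfies $(W_p)$.

Condition \eqref{eq:test} is clearly necessary for $x\in S$. Suppose that it holds. Fix $h$ and replace $g$ by $g\wedge C$ with $C\ge g(x)$. This preserves \eqref{eq:test}, so $Q_h(x)\ge0$. By Lemma \ref{lem:ladder}(ii), $Q_h\ge0$ to the right of $x$. Since $Q_h\le0$ on $\{g=0\}$, the same lemma shows that $Q_h^+$ is non-decreasing. Hence
\[
U(y):=\E_yQ_h^+(M_h)=\E_y\max_{n\le N}Q_h^+(\xi_n).
\]
Dropping the term $n=0$ shows that $\beta P_hU\le U$. By Lemma \ref{lem:ladder}(i), $U\ge g$ with equality at $x$. Thus $V_{h,C}(x)=g(x)$, and $x\in S$ by Lemma \ref{lem:approx}.

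Finally, $V$ is lower semicontinuous, so the set $\{V=g\}=S\cup\{V=0\}$ is closed and contains the closure of $S$. Under \eqref{eq:int} its first entrance time is optimal. On the event where that time collects a positive reward, it equals the first entrance time of the closure of $S$. The latter time is therefore optimal too.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo:sharp}]
Sufficiency follows in each case from Theorem \ref{teo:main}. In (iii), condition $(W_p)$ comes from Gronwall's lemma applied to the difference of two solutions. We prove necessity.

(i) Let $u=g^{1/p}$, or $u=\log g$ if $p=\infty$, and suppose that $u$ is not concave on $\{g>0\}$. Then for some $x_1$ with $g(x_1)>0$, the function $u$ differs from its least concave majorant $\bar u$ on $[x_1,\infty)$. Let $(b,b')$ be a component of $\{u<\bar u\}$. On it $\bar u$ agrees with an affine function $\ell$. We have $\ell\ge u$ on $[x_1,\infty)$ and $\ell(b)=u(b)$. The slope of $\ell$ is positive because $u$ is non-decreasing. Since $u$ is bounded above, it follows that $b'<\infty$ and $\ell(b')=u(b')$.

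Define a deterministic process by $\ell(X_t)=e^{\alpha t/p}\ell(X_0)$, or by $\ell(X_t)=\ell(X_0)+\alpha t$ if $p=\infty$. It satisfies $(W_p)$. From $x\in[b,b']$ it moves to the right, and $e^{-\alpha t}g(X_t)$ is at most $\ell(x)^p$, respectively $e^{\ell(x)}$, with equality when $X_t=b'$. Hence $b\in S$, while $(b,b')$ does not meet $S$.

(ii) and (iii) Suppose that a process has an absorbing state $z$, and that all non-decreasing rewards in $\C_p$ give right-sided problems. If $g(z)>0$ then $z\in S$, so $e^{-\alpha t}\E_xg(X_t)\le g(x)$ for all $x>z$. Take $g(y)=((y-z+\eta)^+)^p$ and let $\eta\downarrow0$. If $p=\infty$, take $g(y)=e^{\lambda y}$ and let $\lambda\uparrow\infty$. We obtain
\begin{equation}\label{eq:nec}
\|(X_t-z)^+\|_{L^p(\P_x)}\le e^{\alpha t/p}(x-z)\qquad(x>z).
\end{equation}
In (ii) the state $0$ is absorbing, and \eqref{eq:nec} reads $\|e^{L_t}\|_p\le e^{\alpha t/p}$, which is $(W_p)$. In (iii), any given $z$ is absorbing for the choice $L_t=-\mu(z)t$. Differentiating \eqref{eq:nec} at $t=0$ gives $\mu(x)-\mu(z)\le\alpha(x-z)/p$.
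\end{proof}

\begin{proof}[Proof of Theorem \ref{teo:formula}]
The law of the reflected chain depends only on $P_h$, so we may construct it with the maps $F_{(n-1)h,nh}$. They are non-decreasing, and induction gives
\begin{equation}\label{eq:loynes}
Z^x_n=\min_{0\le j\le n}F_{jh,nh}(x).
\end{equation}
By stationarity, $Z^x_N$ has the law of $I_h(x)=\min_{jh\le T'}\bX_{jh}(x)$. Take $\xi_n=X_{nh}$ and $N=\lfloor T/h\rfloor$. Lemma \ref{lem:ladder}(i) says that
\[
(M_h,X_{hN})\overset d=\big(M_h,I_h(M_h)\big).
\]
Since $T$ is a.s.\ not a jump time, the left side converges a.s.\ to $(M,X_T)$. By Definition \ref{def:flow}(ii), the continuous functions $I_h$ decrease to the continuous function $I$. By Dini's theorem the convergence is locally uniform, so $I_h(M_h)\to I(M)$. This proves \eqref{eq:WH}.

We next show that $Q_h\to Q$ on $\{g>0\}$. Since $\bX_{T'}(x)$ has the law of $X_T$ under $\P_x$, hypothesis (i) gives $\int|f(y)|G_\alpha(x,dy)<\infty$. Let $g(x)>0$. Then (ii) holds at $x$ and at every point to its right. Use the strong Markov property, and then renewal at the restarts of $Z^x$, to get
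\begin{align*}
Q_h(x)&=\frac1{k(x)}\,\E_x\int_0^{h\rho}e^{-\alpha t}f(X_t)\,dt\\
&=\sum_{n\ge0}\int_{nh}^{(n+1)h}e^{-\alpha t}\,\E f\big(F_{nh,t}(Z^x_n)\big)\,dt .
\end{align*}
By \eqref{eq:loynes}, $F_{nh,t}(Z^x_n)=\min_{j\le n}F_{jh,t}(x)$. Stationarity then yields
\[
Q_h(x)=\alpha^{-1}\E f(J_h),\qquad J_h=\min_{jh\le T'}\bX_{T'-jh}(x).
\]
By left-continuity, $J_h$ decreases to $\inf_{0<s\le T'}\bX_s(x)$. This equals $I(x)$ a.s., because $\bX_s(x)\to x$ in probability as $s\downarrow0$. As $I(x)\le J_h\le\bX_{T'}(x)$, hypothesis (i) and dominated convergence give $Q_h(x)\to Q(x)$.

Lemma \ref{lem:ladder}(ii) now shows that $Q/w$ is non-decreasing on $\{g>0\}$. Also $Q\ge0$ on $S$, since every $Q_h$ is non-negative there.

Let $q=Q^+$ on $\{g>0\}$ and $q=0$ elsewhere. This function is non-decreasing. Put $U(x)=\E_xq(M)$. Then
\[
U(x)\ge\E_x\Big[q\Big(\sup_{t\le s\le T}X_s\Big);\,T>t\Big]=e^{-\alpha t}P_tU(x).
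\]
If $g(x)>0$, hypothesis (ii) and \eqref{eq:WH} give
\[
g(x)=\alpha^{-1}\E_xf(X_T)=\E_xQ(M)\le U(x),
\]
with equality when $Q(x)\ge0$. By Lemma \ref{lem:approx}, $g\le V\le U$. Hence $S=\{g>0,\ Q\ge0\}$ and $U=g$ on $S$. This set is not empty, since otherwise $U$, and with it $g$, would vanish.

The flow shows that $M$ is stochastically non-decreasing in the initial point, so $U$ is non-decreasing. If $x^*$ is finite, it follows that $g(x^*)\le U(x^*)\le\inf_Sg=g(x^*)$. Thus $U=g$ on $\I\cap[x^*,\infty)$.

Finally, $q$ vanishes below $x^*$, and quasi-left-continuity gives $\{M\ge x^*\}=\{\tau^*\le T\}$ a.s. On this event $M$ is the supremum of $X$ over $[\tau^*,T]$. By the strong Markov property and the lack of memory of $T$,
\[
U(x)=\E_x\,e^{-\alpha\tau^*}U(X_{\tau^*})=\E_x\,e^{-\alpha\tau^*}g(X_{\tau^*})\le V(x).
\]
So $V=U$ and $\tau^*$ is optimal.
\end{proof}

\section{Application: L\'evy-driven Ornstein--Uhlenbeck with two-sided jumps}\label{s:appl}

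Let $\gamma\ge0$, let $L$ be an arbitrary L\'evy process, and consider
\[
dX_t=-\gamma X_t\,dt+dL_t .
\]
Two solutions with the same noise differ by $e^{-\gamma t}(x-y)$. So $X$ is stochastically monotone and satisfies $(W_\infty)$. By Theorem \ref{teo:main}, the stopping region is an interval for every log-concave reward, and a half-line if the reward is also non-decreasing. This requires no assumption on $L$.

After extending $L$ to negative times, a continuous monotone flow is given by
\[
F_{s,t}(x)=e^{-\gamma(t-s)}x+\int_{(s,t]}e^{-\gamma(t-r)}\,dL_r .
\]
Reversing the increments of $L$ preserves its law. Passing to the right-continuous version, which a.s.\ does not change $I$, we may therefore take
\begin{equation}\label{eq:back}
\bX_s(x)=xe^{-\gamma s}+\int_0^se^{-\gamma r}\,dL_r .
\end{equation}
This process has independent increments.

\begin{prop}\label{prop:call}
Assume that $\E|L_1|<\infty$, put $m=\E L_1$, and let $g(x)=(x-K)^+$. It is optimal to stop on entering $[x^*,\infty)$, where $x^*$ is the unique solution of
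\begin{equation}\label{eq:call}
\E\inf_{s\le T}\Big(xe^{-\gamma s}+\int_0^se^{-\gamma r}\,dL_r\Big)=\frac{\alpha K+m}{\alpha+\gamma}.
\end{equation}
The value function is $V(x)=\E_xQ(M)^+$, with $Q(x)=\big((\alpha+\gamma)\E I(x)-m\big)/\alpha-K$.
\end{prop}

\begin{proof}
Let $f(y)=(\alpha+\gamma)y-m-\alpha K$. Since $\frac d{dt}\E_xX_t=m-\gamma\E_xX_t$, we have $\int f(y)G_\alpha(x,dy)=x-K$. Integration by parts in \eqref{eq:back} gives $|\bX_s(x)|\le|x|+\sup_{r\le s}|L_r|$, and this bound is integrable at an independent exponential time. So Theorem \ref{teo:formula} applies. For $x<x'$,
\[
e^{-\gamma T'}(x'-x)\le I(x')-I(x)\le x'-x .
\]
Hence $Q$ is a continuous increasing bijection of $\R$. By \eqref{eq:WH}, $Q(K)\le\E_KQ(M)=0$, so the root of $Q$ is at least $K$. The claims now follow from \eqref{eq:solution}.
\end{proof}

For $\gamma=0$, equation \eqref{eq:call} becomes the classical $x^*=K+\E\sup_{s\le T}L_s$.

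The geometric model, with reward $(e^x-K)^+$ and $K>0$, is handled in the same way. Let $\gamma>0$, and suppose that $\psi(\theta)=\log\E e^{\theta L_1}$ is finite for some $\theta>1$. Then $\E_xe^{\theta X_t}$ is bounded in $t$, and Theorem \ref{teo:formula} applies with $f(y)=(\alpha-\psi(1)+\gamma y)e^y-\alpha K$. The threshold is the infimum of those $x>\log K$ for which
\[
\E\big[\big(\alpha-\psi(1)+\gamma I(x)\big)e^{I(x)}\big]\ge\alpha K .
\]
Here $f$ is not monotone, so the single crossing condition of \cite{KS2} fails.

When all jumps are positive, the law of $I(x)$ can be read from the stationary distribution.

\begin{prop}\label{prop:pos}
Let $\gamma>0$. Assume that $L$ has no negative jumps and that $\E|L_1|<\infty$. Let $\Xi=\int_0^\infty e^{-\gamma r}dL_r$, which has the stationary law of $X$, and put $\Psi_b(y)=\E[((y-\Xi)^+)^b]$ and $a=\alpha/\gamma$. If $\Psi_a(x)>0$, then
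\[
\P\big(I(x)\le y\big)=\Psi_a(y)/\Psi_a(x)\qquad(y<x).
\]
For such $x$, equation \eqref{eq:call} is equivalent to
\begin{equation}\label{eq:closed}
\big((\alpha+\gamma)x-\alpha K-m\big)\,\Psi_a(x)=\gamma\,\Psi_{a+1}(x).
\end{equation}
\end{prop}

\begin{proof}
The variable $\Xi$ is infinitely divisible with L\'evy measure on $(0,\infty)$, so every $\Psi_b$ with $b>0$ is finite. Let $H=\inf\{s\colon\bX_s(x)\le y\}$. By quasi-left-continuity, $\P(I(x)\le y)=\E e^{-\alpha H}$. Since $\bX_s(x)\to\Xi$, we have $\Xi\ge y$ on $\{H=\infty\}$. On $\{H<\infty\}$ the absence of negative jumps gives $\bX_H(x)=y$. Therefore
\[
y-\Xi=e^{-\gamma H}(x-\Xi'),
\]
where $\Xi'$ is a copy of $\Xi$ independent of $H$. Taking $a$-th moments of the positive parts gives $\Psi_a(y)=\E[e^{-\alpha H}]\,\Psi_a(x)$. Integration in $y$ yields $x-\E I(x)=\Psi_{a+1}(x)/((a+1)\Psi_a(x))$, and \eqref{eq:closed} follows.
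\end{proof}

In both examples below, $\alpha=\gamma=1$ and $g(x)=x^+$. The processes $J$ and $J'$ are compound Poisson with rate $1$ and standard exponential jumps, and $B,J,J'$ are independent.

\begin{example}[Positive jumps, $L=B+J$]
This is the example of \cite{CM}. Here $m=1$, and $\Xi$ is the sum of a centred normal variable of variance $1/2$ and an independent standard exponential variable. With $\Phi$ the standard normal distribution function, \eqref{eq:closed} becomes
\[
\Big(x^2-x-\frac32\Big)\Phi\big(\sqrt2\,x\big)+\frac{(x+1)e^{-x^2}}{2\sqrt\pi}+(2x+1)\,e^{\frac14-x}\,\Phi\Big(\frac{2x-1}{\sqrt2}\Big)=0 .
\]
Its root is $x^*\approx1.1442$, the value obtained there by numerical Fourier inversion. Proposition \ref{prop:call} proves that this root is the optimal threshold.
\end{example}

\begin{example}[Two-sided jumps, $L=B+J-J'$]
Now $m=0$, and \eqref{eq:call} reads $\E I(x)=0$. We show that $x^*=1$ exactly. For $y<1$ let
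\[
Y_s=e^{s}\Big(y-\int_0^se^{-r}\,dL_r\Big),\qquad\text{so that}\quad dY_s=Y_s\,ds-dL_s .
\]
Then $\bX_s(1)\le y$ if and only if $Y_s\ge1$. Let $H$ be the first such time, and let $\varphi(v)=e^{v\wedge1}$. For $v<1$, the generator of $Y$ applied to $\varphi$ is
\begin{align*}
v\varphi'(v)+\tfrac12\varphi''(v)&+\int_0^\infty\big(\varphi(v+r)+\varphi(v-r)-2\varphi(v)\big)e^{-r}\,dr\\
&=e^v\big(v+\tfrac12+(2-v)+\tfrac12-2\big)=\varphi(v).
\end{align*}
So $e^{-(s\wedge H)}\varphi(Y_{s\wedge H})$ is a bounded martingale, and $\P(I(1)\le y)=\E e^{-H}=e^{y-1}$. Thus $1-I(1)$ is standard exponential and $\E I(1)=0$.
\end{example}

\begin{remarks}
(i) For general two-sided jumps, \eqref{eq:call} is explicit in the same sense as the solutions known for L\'evy processes: it involves one extremum of a process with independent increments, and no overshoot. We do not claim a closed form for that expectation in general, and we give no equation for the endpoints of the interval in Theorem \ref{teo:main}(ii).

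(ii) Non-increasing rewards, such as puts, are covered by passing to $-X$.

(iii) Our results do not contain the verification theorem of \cite{CM}. When the jumps are positive, that theorem can also be used for processes and rewards outside $(W_p)$ and $\C_p$.
\end{remarks}

\end{document}
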